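# The Sharp Noise Threshold of Bi-Block Diagonalization with a Well-Conditioned Diagonalizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a noisy set $\{D_i\}$ of $q\times q$ matrices, the basic step of blind joint block diagonalization is to decide whether some nearby set splits into two diagonal blocks under congruence. Cai and Li decide this by looking for a matrix $X$ with $\operatorname{tr}X=0$ and $\operatorname{tr}X^2=q$ that nearly solves $D_iX=X^\top D_i$. We determine how small the residual of these equations must be. When $\|X\|$ is polynomially bounded and inverse polynomial accuracy is required, a residual $q^{-C\sqrt q}$ is enough, and an explicit triple of symmetric matrices shows that $q^{-c\sqrt q}$ is not. Changing the method does not remove the square root. For diagonalizers with condition number at most $1+\varepsilon$, detecting a splitting under noise $2^{-q^\gamma}$ takes polynomial time if $\gamma>1/2$ and is NP-hard if $\gamma<1/2$. Both results extend to a sharp trade-off among noise, conditioning and accuracy.

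## 1 Introduction

The blind joint block diagonalization problem (BJBDP) asks for a congruence that brings several matrices to a common block diagonal form with unknown block sizes. It is the algebraic core of independent subspace analysis. Cai and Li [2] solve it by repeatedly splitting one block into two, and they prove guarantees for sufficiently small noise. This paper asks how much noise the splitting step can tolerate when the true diagonalizer is well conditioned.

### 1.1 Problem Statement

Let $\mathcal D=\{D_i\}_{i=1}^m$ be a set of real $q\times q$ matrices with $q\ge2$. Distances between sets are measured in the norm $\|\mathcal D\|=(\sum_i\|D_i\|_F^2)^{1/2}$.

**Definition 1.** The set $\mathcal D$ is *reducible* if $D_i=Z\Phi_iZ^\top$ for all $i$, where the *diagonalizer* $Z$ is real and nonsingular, and the $\Phi_i$ are block diagonal for one partition $(q_1,q_2)$ of $q$ with $q_1,q_2\ge1$. We write $\operatorname{dist}(\mathcal D)$ for the infimum of the distances from $\mathcal D$ to reducible sets.

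**Definition 2.** The *residual* of a real or complex matrix $X$ is
$$\operatorname{res}(X)=\Big(\sum_{i=1}^m\|D_iX-X^\top D_i\|_F^2\Big)^{1/2}.$$
A real matrix $X$ is *normalized* if $\operatorname{tr}X=0$ and $\operatorname{tr}X^2=q$.

**The $(\kappa,\delta,\eta)$-Detection Problem.** The input is a rational set $\mathcal D$ with $\|\mathcal D\|\le1$. The answer must be

- *yes*, if $\mathcal D$ is within $\delta$ of a reducible set that has a diagonalizer with $\|Z\|\|Z^{-1}\|\le\kappa$;
- *no*, if $\operatorname{dist}(\mathcal D)>\eta$.

Either answer is allowed otherwise. Thus $\delta$ is the noise level and $\eta$ is the required accuracy. A no-instance is far from all reducible sets, including those with ill-conditioned diagonalizers.

### 1.2 Bi-Block Diagonalization: A Case Study

Let $\mathscr N_\delta$ be the span of the right singular vectors of the map $X\mapsto(D_iX-X^\top D_i)_i$ whose singular values are at most $\delta$. Algorithm 3 of [2] splits $\mathcal D$ exactly when $\mathscr N_\delta$ contains a normalized matrix. We call this the *feasibility test*.

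The test rests on [2, Theorem 2.7(I)], by which feasibility forces $\operatorname{dist}(\mathcal D)$ to be at most an unspecified constant times $\delta$. In the proof, that constant involves the condition number of a similarity that block diagonalizes $X$, and the separation of the resulting blocks. Neither is bounded in terms of the true diagonalizer. What does a small residual imply by itself? Could another efficient test tolerate more noise?

### 1.3 A Short Review and Our Contribution

Maehara and Murota [9] gave an error-controlled method for orthogonal diagonalizers. Cai and Liu [4] treated general diagonalizers through the exact and approximate solutions of $D_iX=X^\top D_i$. The perturbation bounds in [3] and the identification theorem [2, Theorem 2.8] depend on two moduli, which are the smallest nonzero singular values of parts of this linear system. The robust vector space decomposition in [5] depends on singular values of the same kind.

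On the negative side, Gu [7] proved that it is NP-hard to block diagonalize a single matrix by a similarity whose condition number is below a given tolerance. That result concerns the best condition number of an exact splitting. We are not aware of an earlier noise threshold for the detection problem.

We prove the following.

1. For normalized $X$ with $\|X\|\le K$, the residual needed to certify $\operatorname{dist}(\mathcal D)=O(\eta)$ is governed by
$$\log\frac1{\operatorname{res}(X)}\asymp\sqrt{q\,\log(qK)\,\log(1/\eta)} .$$
Theorem 2.1 gives the examples. Theorem 2.2 gives the matching error bound, which involves no modulus or separation.
2. Unless P = NP, no polynomial-time method improves this law by a power of $q$ (Theorem 2.4). This holds for three symmetric matrices and for diagonalizers of condition number $1+\varepsilon$.

Two ingredients of the construction are borrowed. Encoding a diagram of linear maps in a few matrices is classical; see [1]. Excluding idempotents by a divisibility condition on their ranks, while allowing paths of idempotents of constant rank, is modeled on the dimension drop algebras of Jiang and Su [8].

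Section 2 states the results, Section 3 describes the examples, and Section 4 concludes. All proofs are in the Appendix.

**Notation.** For a matrix, $\|\cdot\|$ is the spectral norm and $\rho(\cdot)$ is the spectral radius. The singular values are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_j=0$ for $j>q$. The transpose $\top$ never includes conjugation. Logarithms are natural.

## 2 Main Results

We treat the feasibility test in Section 2.1 and arbitrary polynomial-time methods in Section 2.2.

### 2.1 Limits of the Feasibility Test

The first theorem gives sets that pass the test but are far from reducible.

**Theorem 2.1.** There is an absolute constant $c_0\in(0,1)$ with the following property. Let $n\ge2$ be a power of two, let $t\ge1$, $b\ge4$ and $\lambda\ge2$ be integers, and put
$$\psi=\max\{(2/b)^n,\ \lambda^{-t}\}.\tag{1}$$
Then there are a set $\mathcal D$ of three rational symmetric matrices with $\|\mathcal D\|\le1$ and a normalized $X$ such that
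$$\|X\|\le2b\sqrt q,\qquad \operatorname{res}(X)\le b\sqrt q\,\psi,\qquad \operatorname{dist}(\mathcal D)\ge c_0(q\lambda)^{-5}.$$
The order $q=\Theta(nt)$ depends only on $n$ and $t$, and $D_1$ is nonsingular.

*Remark 1.* Take $t=n$ large and $b=\lambda=q$. Then $\operatorname{dist}(\mathcal D)\ge c_0q^{-10}$, while $\operatorname{res}(X)\le\delta^2$ for some $\delta=q^{-\Theta(\sqrt q)}$. Projecting $X$ onto $\mathscr N_\delta$ moves it by at most $\delta$, and preserves its trace because $I\in\mathscr N_\delta$. Rescaling gives a feasible point of norm $O(q^{3/2})$. Hence the constant in [2, Theorem 2.7(I)] must be $q^{\Omega(\sqrt q)}$, even if only feasible points of polynomial norm are accepted.

The next theorem shows that these examples are the worst possible.

**Theorem 2.2.** Let $\|\mathcal D\|\le1$ and $0<\eta\le1/2$, and let $X$ be normalized with $\|X\|\le K$. Put $k=\log(8qK)$ and $h=\log(1/\eta)$. If
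$$\operatorname{res}(X)\le\exp\Big(-104\big(\sqrt{qkh}+k+h\big)\Big),\tag{2}$$
then $\operatorname{dist}(\mathcal D)\le4\eta$.

*Remark 2.* When $K$ and $1/\eta$ are fixed powers of $q$, the right side of (2) is $q^{-\Theta(\sqrt q)}$, as in Remark 1.

More generally, suppose in Theorem 2.1 that $n\ge4$, $b,\lambda\ge q$ and $b^n\le\lambda^t\le b^{2n}$. Put $K=2b\sqrt q$ and $\eta=c_0(q\lambda)^{-5}/5$. Then $k=\Theta(\log b)$ and $h=\Theta(\log\lambda)$, and
$$\operatorname{dist}(\mathcal D)>4\eta,\qquad \operatorname{res}(X)\le b^{-3n/8}=\exp\big(-\Theta(\sqrt{qkh})\big).$$
Throughout this range, only the numerical constant in (2) can be improved.

### 2.2 Limits of Polynomial-Time Methods

Theorem 2.2 requires a bound on $\|X\|$. Adding a penalty to the feasibility test supplies one.

> **Algorithm 1** (penalized feasibility test)
>
> **Input:** a rational set $\mathcal D$ with $\|\mathcal D\|\le1$, and rationals $\kappa\ge1$, $\delta>0$.
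>
> 1. On the real matrices of trace zero, build the quadratic form
> $$Q(X)=6\kappa^2\operatorname{tr}X^2-\|X\|_F^2-\delta^{-2}\operatorname{res}(X)^2 .$$
> 2. Answer *no* if $Q$ is negative semidefinite, and *yes* otherwise.

Step 2 can be done exactly in polynomial time by symmetric Gaussian elimination.

**Theorem 2.3.** Let $0<\eta\le1/2$ and $K=\kappa\sqrt{6q}$, and let $k,h$ be as in Theorem 2.2. If $\log(1/\delta)\ge105(\sqrt{qkh}+k+h)$, then Algorithm 1 solves the $(\kappa,\delta,4\eta)$-detection problem.

The last theorem shows that this noise tolerance has the best possible exponent.

**Theorem 2.4.** Fix rational numbers $\varepsilon>0$, $\alpha,\beta\in[0,1)$ and $\gamma>\beta$. For sufficiently large $q$, consider the detection problem with
$$\kappa=(1+\varepsilon)^{q^\alpha},\qquad \eta=q^{-6q^\beta},\qquad \delta=2^{-q^\gamma}.$$

**(I)** If $2\gamma>1+\alpha+\beta$, it is solvable in polynomial time.

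**(II)** If $2\gamma<1+\alpha+\beta$, it is NP-hard. This remains true for three symmetric matrices, under the promise that every reducible set within $\eta$ of the input has partition $(q/2,q/2)$.

In particular, for $\kappa=1+\varepsilon$ and $\eta=q^{-6}$ the threshold is $\gamma=1/2$.

*Remark 3.* The condition $\varepsilon>0$ is essential. For $\kappa=1$, Algorithm 1 may be restricted to symmetric $X$. Case 1 in the proof of Theorem 2.2 then applies with $M=2q$, and the answer *yes* gives $\operatorname{dist}(\mathcal D)=O(q^{9/2}\delta)$. Passing from $\kappa=1$ to $\kappa=1.01$ therefore lowers the tractable noise level from $q^{-O(1)}$ to $\exp(-q^{1/2+o(1)})$, unless P = NP.

*Remark 4.* The noiseless sets behind the yes-instances in (II) may be assumed to satisfy the uniqueness and null space hypotheses of [2, Theorem 2.8]. By [2, Theorem 2.4], it suffices that the solutions of $\Phi_iX=X^\top\Phi_i$ form a space of dimension two. This is a Zariski open condition on symmetric block diagonal triples. It holds when $\Phi_1=I$, $\Phi_2$ is diagonal with distinct entries, and both blocks of $\Phi_3$ consist of ones. An arbitrarily small perturbation therefore achieves it.

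A proposed factorization can be checked in polynomial time. So, unless P = NP, those hypotheses, together with $\kappa=1.01$ and noise $2^{-q^{0.49}}$, do not let any polynomial-time method find a two-block factorization with error $q^{-6}$.

## 3 The Examples

The sets in Theorems 2.1 and 2.4 are built from networks of invertible linear maps.

**Definition 3.** A *network* with parameter $\lambda\ge2$ has finitely many vertices $v$, each with a dimension $d_v\ge1$, and a collection of links. A *link* $(w,S,G)$ consists of

- a vertex $w$;
- a list $S$ of at most four distinct vertices other than $w$, with $\sum_{v\in S}d_v=d_w$;
- a rational $d_w\times d_w$ matrix $G$ with $\|G\|,\|G^{-1}\|\le\lambda$.

The link joins $w$ to each vertex of $S$. No pair of vertices may be joined twice.

Put $d=\sum_vd_v$, $q=2d$ and $\nu=q\lambda$. Number the vertices $1,2,\dots$, and partition $d\times d$ matrices into blocks by vertex. Let $\Lambda=\operatorname{diag}(vI_{d_v})$, and let $\Delta$ be the diagonal projector onto the vertices of dimension one. Let $B$ have the submatrices $B[w,S]=G$ and $B[S,w]=G^{-1}$ for each link, and zeros elsewhere. The *matrix set of the network* is $\mathcal D=\nu^{-2}\{C_1,C_2,C_3\}$, where
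$$C_1=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad C_2=\begin{bmatrix}0&\Lambda\\\Lambda&0\end{bmatrix},\qquad C_3=\begin{bmatrix}\Delta&B^\top\\B&-\Delta\end{bmatrix}.$$
Each $\|C_i\|$ is at most $\nu$, so $\|\mathcal D\|\le\sqrt{3q}/\nu\le1$.

**Definition 4.** A *labeling of defect $e$* is a real block diagonal matrix $T=\operatorname{diag}(T_v)$ with $\|T_wG-GT_S\|\le e$ for every link, where $T_S=\operatorname{diag}(T_v:v\in S)$. We write $\widehat T=\operatorname{diag}(T,T^\top)$.

A *weighting* is a family of integers $0\le r_v\le2d_v$ such that $r_w=\sum_{v\in S}r_v$ for every link, and $r_v\in\{0,2\}$ whenever $d_v=1$. Its *total* is $\sum_vr_v$.

Labelings give matrices with small residual, while nearby reducible sets give weightings (Lemma 5.4). We therefore need a network that transmits weights exactly but lets labels change.

**The Wire.** Let $n,t,b,\lambda$ be as in Theorem 2.1, and put $a=1/b$. Let $p(z)$ be the Taylor polynomial of degree $n$ of $(1-z)^{1/16}$. Define the monic polynomials
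$$\chi(x)=x^np(a/x),\qquad f_+=(x-a)\cdot x^{16n},\qquad f_-=x\cdot\chi^{16}.$$

Start from $x$, $x-a$ and $\chi$. Form $x^2,x^4,\dots,x^{16n}$ and $\chi^2,\chi^4,\chi^8,\chi^{16}$ by repeated squaring, and then form $f_+$ and $f_-$. Each of these polynomials is a vertex whose dimension is its degree. Before squaring $f$, add a copy of the vertex $f$, linked to it by the identity, to serve as the second factor.

For each product $fg$ just formed, with $i=\deg f$ and $j=\deg g$, add vertices $w_0,\dots,w_t$ of dimension $i+j$ and the links
$$(w_0,(f,g),I),\qquad \big(w_{l+1},(w_l),\operatorname{diag}(I_i,\lambda I_j)\big)\ \ (0\le l<t),\qquad (fg,(w_t),G_{f,g}).$$
The columns of $G_{f,g}$ are the coefficient vectors of
$$1,\ x,\ \dots,\ x^{i-1},\ f,\ xf,\ \dots,\ x^{j-1}f.\tag{3}$$
Finally, add the link $(f_+,(f_-),I)$.

The vertices $x$ and $x-a$ are the *first* and *last terminals*. The *thick wire* is obtained by multiplying every dimension by four and replacing every $G$ by $G\otimes I_4$.

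The polynomials $f_+$ and $f_-$ are exponentially close, so the terminals can carry the different labels $0$ and $a$. Their weights, however, must agree modulo $16$, which forces them to be equal.

## 4 Conclusion

We determined, up to a constant factor in the exponent, the residual at which the feasibility test of [2] certifies a nearby reducible set. A penalized form of the test attains the best noise exponent possible in polynomial time, unless P = NP.

The results concern the decision made in one splitting step, and the threshold for recovering three or more blocks is left open. Our examples are indefinite, so they do not rule out better bounds for well-conditioned covariance matrices.

# Appendix

## 5 Preliminary

Throughout, $\|\mathcal D\|\le1$. The residual is a seminorm that vanishes on scalar matrices and satisfies $\operatorname{res}(Y)\le2\|Y\|$. Taking the entrywise real or imaginary part does not increase it. The identities
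$$DY^j-(Y^\top)^jD=\sum_{i=0}^{j-1}(Y^\top)^i(DY-Y^\top D)Y^{j-1-i},$$
$$DY^{-1}-Y^{-\top}D=-Y^{-\top}(DY-Y^\top D)Y^{-1}$$
give
$$\operatorname{res}(Y^j)\le j\max_{0\le i<j}\|Y^i\|^2\operatorname{res}(Y),\qquad \operatorname{res}(Y^{-1})\le\|Y^{-1}\|^2\operatorname{res}(Y).\tag{4}$$

The first lemma is a variant of the backward error bound in [3, Proposition 3.2].

**Lemma 5.1.** Let $P=Y\operatorname{diag}(I_{q_1},0)Y^{-1}$ with $Y$ real and $0<q_1<q$. Then $\mathcal D$ is within $3\|P\|\operatorname{res}(P)$ of a reducible set with diagonalizer $Y^{-\top}$.

*Proof.* Put $D_i'=P^\top D_iP+(I-P)^\top D_i(I-P)$. Then $Y^\top D_i'Y$ is block diagonal, and $D_i-D_i'=(D_iP-P^\top D_i)(2P-I)$. Since $\|P\|\ge1$, we have $\|2P-I\|\le3\|P\|$. ∎

The next two lemmas replace the idempotent by a matrix that is nearly nilpotent and nearly of low rank. In both, $0<\eta\le1/2$, $r\ge1$ is an integer, and $\theta=\eta^{3r}$.

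**Lemma 5.2.** Let $W$ be real with $\|W\|=1$. If $\|W^2\|$, $\sigma_{r+1}(W)$ and $\operatorname{res}(W)$ are all at most $\theta$, then $\operatorname{dist}(\mathcal D)\le4\eta$.

*Proof.* Let $s\ge1$ be the least index with $\sigma_{s+1}(W)\le\eta^s$, and put $\sigma=\sigma_s(W)$. Then $s\le r$ and $\sigma\ge\eta^{s-1}$. Hence $\sigma_{s+1}(W)\le\eta\sigma$ and $\theta\le\eta^3\sigma^3$.

Let $U\Sigma V^\top$ be the rank $s$ truncated singular value decomposition of $W$. From $U^\top W^2V=\Sigma V^\top U\Sigma$ we get $\|V^\top U\|\le\eta^3\sigma$. The orthonormal polar factor $U_0$ of $(I-VV^\top)U$ therefore satisfies $V^\top U_0=0$ and $\|U_0-U\|\le2\eta^3\sigma$. For $W_0=U_0\Sigma V^\top$ this gives
$$\|W_0-W\|\le\tfrac32\eta\sigma,\qquad \operatorname{res}(W_0)\le\theta+3\eta\sigma\le4\eta\sigma.$$

Complete $[U_0,V]$ to an orthonormal basis, and partition all matrices into three block rows and columns accordingly; the third may be empty. The only nonzero block of $W_0$ is $\Sigma$, in position $(1,2)$. For $D=D_i$, four distinct blocks of $DW_0-W_0^\top D$ are
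$$D^{11}\Sigma,\qquad D^{31}\Sigma,\qquad -\Sigma D^{13},\qquad D^{21}\Sigma-\Sigma D^{12}.$$
Replace $D^{11},D^{31},D^{13}$ by zero and $D^{21}$ by $\Sigma D^{12}\Sigma^{-1}$. This moves $\mathcal D$ by at most $\operatorname{res}(W_0)/\sigma\le4\eta$.

For $\tau>0$, now reset $D^{11}$ to $\tau D^{12}\Sigma^{-1}$. The matrix $P=\operatorname{diag}(I_s,0,0)+\tau^{-1}W_0$ is an idempotent of rank $s\le q/2$, and each modified $D$ satisfies
$$DP=P^\top D=\begin{bmatrix}\tau D^{12}\Sigma^{-1}&D^{12}&0\\ \Sigma D^{12}\Sigma^{-1}&\tau^{-1}\Sigma D^{12}&0\\0&0&0\end{bmatrix}.$$
By the identity in the proof of Lemma 5.1, the modified set is reducible. Letting $\tau\to0$ proves the claim. ∎

**Lemma 5.3.** Let $Y\ne0$ be real, and put $\zeta=\theta^4/(2q)$. If $\rho(Y)$, $\sigma_{r+1}(Y)$ and $\operatorname{res}(Y)$ are all at most $\zeta\|Y\|$, then $\operatorname{dist}(\mathcal D)\le4\eta$.

*Proof.* Call $j\ge1$ *good* if $\|Y^{2j}\|\le\theta\|Y^j\|^2$. This notion and the hypotheses are invariant under scaling of $Y$.

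We first show that some $j<2q$ is good. Scale so that $\|Y\|=1$, and let $n$ be the power of two in $[2q,4q)$. A Schur form of $Y$ is the sum of a diagonal matrix of norm at most $\zeta$ and a strictly upper triangular matrix of norm at most $2$. Every product containing $q$ or more strictly upper triangular factors vanishes, so
$$\|Y^n\|\le\sum_{i<q}\binom ni2^i\zeta^{n-i}\le(3\sqrt\zeta)^n\le\theta^n.$$
If none of $1,2,4,\dots,n/2$ were good, induction would give $\|Y^n\|>\theta^{n-1}$, a contradiction.

Let $j$ be the least good index. Then $Y^j\ne0$, since otherwise $j\ge2$ and $j-1$ would be good. Rescale $Y$ so that $\min_{1\le i\le j}\|Y^i\|^{1/i}=1$. Then $\|Y^j\|\ge1$, and $\|Y^{i_0}\|=1$ for some $1\le i_0\le j$.

By submultiplicativity, $\mu=\sup_{i\ge0}\|Y^i\|$ is attained at some $i<i_0$. If $i=0$, then $\mu=1$. Otherwise $i$ is not good, so $\mu\ge\|Y^{2i}\|>\theta\mu^2$. In both cases $\mu\le1/\theta$.

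Put $W=Y^j/\|Y^j\|$. Then $\|W^2\|\le\theta$ and $\sigma_{r+1}(W)\le\|Y^{j-1}\|\sigma_{r+1}(Y)\le\mu^2\zeta\le\theta$. By (4), $\operatorname{res}(W)\le j\mu^3\zeta\le\theta$. Lemma 5.2 now applies. ∎

The remaining lemmas concern networks.

**Lemma 5.4.** Let $\mathcal D$ be the matrix set of a network.

**(I)** A labeling $T$ of defect $e$ satisfies $\operatorname{res}(\widehat T)\le e$.

**(II)** There is an absolute constant $c_0\in(0,1)$ for which the following holds. If a reducible set with partition $(q_1,q_2)$ lies within $c_0\nu^{-5}$ of $\mathcal D$, then the network has a weighting of total $q_1$.

*Proof.* (I) The matrices $C_i\widehat T-\widehat T^\top C_i$ vanish for $i=1,2$. For $i=3$ the diagonal blocks vanish, because $T_v$ is a scalar when $d_v=1$. The off-diagonal blocks are $BT-TB$ and its negative transpose. Each nonzero entry of $BT-TB$ lies in a submatrix $GT_S-T_wG$ or $G^{-1}(T_wG-GT_S)G^{-1}$, so its modulus is at most $\lambda^2e$. Hence $\operatorname{res}(\widehat T)\le\nu^{-2}q\lambda^2e\le e$.

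(II) After scaling, we have $C_i'=Z\Phi_iZ^\top$ with $\|C_i'-C_i\|\le c_0\nu^{-3}$. Since $C_1$ is a symmetric orthogonal matrix, $C_1'$ is invertible. For $i=2,3$, put
$$M_i=(C_1')^{-1}C_i'=Z^{-\top}\Phi_1^{-1}\Phi_iZ^\top.$$
These two matrices have a common real invariant subspace $\mathscr U$ of dimension $q_1$. Moreover $\|M_i-C_1C_i\|=O(c_0\nu^{-2})$, where
$$C_1C_2=\operatorname{diag}(\Lambda,\Lambda),\qquad C_1C_3=\begin{bmatrix}B&-\Delta\\\Delta&B^\top\end{bmatrix}.$$

Let $E_v$ and $E_v'$ be the spectral projectors of $C_1C_2$ and $M_2$ for the disc $|z-v|<1/2$. The resolvent of $C_1C_2$ has norm $2$ on the boundary circle, so $\|E_v'-E_v\|=O(c_0\nu^{-2})$. The $E_v'$ are real, have rank $2d_v$, sum to $I$, and preserve $\mathscr U$. Thus the numbers $r_v=\dim E_v'\mathscr U$ lie in $[0,2d_v]$ and sum to $q_1$.

Write $E_S=\sum_{v\in S}E_v$, and similarly $E_S'$. Since $\|C_3\|\le\nu$ and $\lambda\le\nu$, a sufficiently small absolute $c_0$ ensures
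$$\|E_S'-E_S\|\le\frac12,\qquad \|E_R'M_3E_S'-E_RC_1C_3E_S\|\le\frac1{4\lambda}\tag{5}$$
for all sets $R,S$ of at most four vertices.

Consider a link $(w,S,G)$. The submatrix of $C_1C_3$ from $S$ to $w$ is $\operatorname{diag}(G,G^{-\top})$, whose singular values are at least $1/\lambda$. A unit vector $y$ in the range of $E_S'$ has $\|E_Sy\|\ge1/2$, so (5) gives $E_w'M_3y\ne0$. Hence $E_w'M_3$ maps $E_S'\mathscr U$ injectively into $E_w'\mathscr U$. The submatrix from $w$ to $S$ is $\operatorname{diag}(G^{-1},G^\top)$, and the same argument gives an injection in the other direction. Therefore $r_w=\sum_{v\in S}r_v$.

Finally, suppose that $d_v=1$ and $r_v=1$. A unit vector $y$ spanning $E_v'\mathscr U$ satisfies $E_v'M_3E_v'y=\mu y$ for some real $\mu$. The matrix $J=E_vC_1C_3E_v$ is skew-symmetric, and $\|Jy\|=\|E_vy\|\ge1/2$. Since $Jy\perp y$, we get $\|Jy-\mu y\|\ge1/2$, which contradicts (5). ∎

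**Lemma 5.5.** **(I)** The wire is a network with $\sum_vd_v=\Theta(nt)$. It has a labeling $T$ of defect $\psi$, given by (1), with $T_x=0$, $T_{x-a}=a$ and $\|T\|\le4/3$. Every block satisfies $0\le\operatorname{tr}T_v\le a$ and $\operatorname{tr}T_v^2=a\operatorname{tr}T_v$.

**(II)** In any weighting of the wire or of the thick wire, the ratio $r_v/d_v$ is the same at all vertices.

*Proof.* (I) The degrees of the products sum to $\Theta(n)$, which gives the total dimension.

For a polynomial $u=\sum u_jz^j$, put $|u|_s=\sum|u_j|s^j$. This norm is submultiplicative. All nonconstant Taylor coefficients of $(1-z)^{1/16}$ are negative, so for $0<s<1$,
$$1\le|p|_s\le2-(1-s)^{1/16}\le(1-s)^{-1/16}.$$
Hence $|p^j|_a\le4/3$ for $j\le16$. It follows that, for every polynomial of the wire, the absolute values of the nonleading coefficients sum to at most $1/3$. All absolute row and column sums of $G_{f,g}-I$ are then at most $1/3$. Thus $\|G_{f,g}^{\pm1}\|\le3/2$, and the wire is a network.

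Label each polynomial vertex $f$, and its copy, by the companion matrix $T_f$ of multiplication by $x$ on $\mathbb R[x]/(f)$ in the monomial basis. For a product $fg$ with $\deg f=i$, put
$$T_{w_l}=\begin{bmatrix}T_f&0\\ \lambda^{l-t}e_1e_i^\top&T_g\end{bmatrix}.$$
Each label is a weighted shift with weights at most $1$, plus a matrix of norm at most $1/3$. So $\|T\|\le4/3$.

The link at $w_0$ has defect $\lambda^{-t}$. The links between consecutive $w_l$ are exact, as are the links to copies. The link at $fg$ is exact because $T_{w_t}$ represents multiplication by $x$ on $\mathbb R[x]/(fg)$ in the basis (3). For the final link, $p^{16}\equiv1-z\pmod{z^{n+1}}$ gives
$$\|T_{f_+}-T_{f_-}\|\le|p^{16}-(1-z)|_a\le(2a)^{n+1}|p^{16}|_{1/2}\le2(2a)^{n+1}\le(2/b)^n.$$

Taking logarithms in $p(az)\equiv(1-az)^{1/16}\pmod{z^3}$ shows that the first two power sums of the roots of $\chi$ are $a/16$ and $a^2/16$. The characteristic polynomial of each $T_v$ is one of the polynomials of the wire, so the statements about traces follow.

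(II) The links give $r_{fg}=r_f+r_g$ for every product, and $r_{f_+}=r_{f_-}$. Hence
$$r_{x-a}+16n\,r_x=r_x+16\,r_\chi .$$
Both terminal weights lie in $[0,8]$, so $r_{x-a}=r_x$ and $r_\chi=nr_x$. The three starting vertices thus have the same ratio, and the links carry it to all other vertices. ∎

## 6 Proof

### 6.1 Proof of Theorem 2.1

Let $\mathcal D$ be the matrix set of the wire. Since $r_x\in\{0,2\}$, Lemma 5.5(II) shows that every weighting has total $0$ or $q$. Lemma 5.4(II) then gives $\operatorname{dist}(\mathcal D)\ge c_0(q\lambda)^{-5}$.

Take $T$ from Lemma 5.5(I), and put $\tau=\operatorname{tr}\widehat T$. Vertices of dimension at least two have $\operatorname{tr}T_v\le ad_v/2$. The three vertices of dimension one have traces $0,0,a$. Hence $2a\le\tau\le aq/2$.

The matrix $X_0=\widehat T-(\tau/q)I$ has trace zero and norm at most $2$. Also
$$\operatorname{tr}X_0^2=a\tau-\tau^2/q\ge a\tau/2\ge a^2 .$$
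By Lemma 5.4(I), $\operatorname{res}(X_0)\le\psi$. Normalizing $X_0$ multiplies it by at most $b\sqrt q$, which gives the stated bounds. ∎

### 6.2 Proof of Theorem 2.2

Put
$$\ell=\min\big\{q,\ \lceil\sqrt{qk/h}\,\rceil\big\},\qquad A=(8qK)^{q/\ell},\qquad M=A^2\eta^{-24\ell}.$$
We have $qk/\ell\le\sqrt{qkh}+k$ and $\ell h\le\sqrt{qkh}+h$. Since $4\log M=8qk/\ell+96\ell h$, condition (2) implies $\operatorname{res}(X)\le M^{-4}$.

The real parts of the eigenvalues of $X$ sum to zero, and their squares sum to at least $q$. Hence $K\ge1$, and the real parts span an interval of length at least one. So some line $\operatorname{Re}z=x_0$ has eigenvalues on both sides and stays at distance at least $1/(2q)$ from all of them.

Let $\Gamma$ be the boundary of the rectangle $x_0\le\operatorname{Re}z\le2K$, $|\operatorname{Im}z|\le2K$. Its length is at most $14K$. Every $z\in\Gamma$ has $|z|\le3K$ and is at distance at least $1/(2q)$ from the spectrum. Write $R(z)=(zI-X)^{-1}$. By (4), $\operatorname{res}(R(z))\le\|R(z)\|^2\operatorname{res}(X)$.

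**Case 1: $\|R(z)\|\le M$ on all of $\Gamma$.** The spectral projector $P=\frac1{2\pi i}\oint_\Gamma R(z)\,dz$ is real and differs from $0$ and $I$. It satisfies $\|P\|\le3KM$ and $\operatorname{res}(P)\le3KM^2\operatorname{res}(X)$. By Lemma 5.1,
$$\operatorname{dist}(\mathcal D)\le27K^2M^3\operatorname{res}(X).$$
This is at most $27K^2/M\le\eta$.

**Case 2: $\|R(z)\|>M$ somewhere on $\Gamma$.** Since $\|R(2K)\|\le1$, there is a point $z\in\Gamma$ with $\|R(z)\|=M$. All singular values of $R(z)$ are at least $1/(4K)$, and their product is $|\det R(z)|\le(2q)^q$. Therefore
$$\big(4K\sigma_{\ell+1}(R(z))\big)^{\ell+1}\le(8qK)^q,$$
and so $\sigma_{\ell+1}(R(z))\le A$.

One of the real matrices $\frac12(R(z)+R(\bar z))$ and $\frac1{2i}(R(z)-R(\bar z))$ has norm at least $M/2$. Call it $Y$. The spectral mapping theorem, Weyl's inequality for singular values and the residual bound above give, respectively,
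$$\rho(Y)\le2q\le A,\qquad \sigma_{2\ell+1}(Y)\le A,\qquad \operatorname{res}(Y)\le M^{-2}\le A.$$

Take $r=2\ell$ in Lemma 5.3, so that $\zeta=\eta^{24\ell}/(2q)$. Then $\zeta\|Y\|\ge A^2/(4q)\ge A$, and the lemma yields $\operatorname{dist}(\mathcal D)\le4\eta$. ∎

### 6.3 Proof of Theorem 2.3

For a yes-instance with diagonalizer $Z$, use the normalized matrix from [2],
$$X=Z^{-\top}\operatorname{diag}\big(\sqrt{q_2/q_1}\,I_{q_1},\ -\sqrt{q_1/q_2}\,I_{q_2}\big)Z^\top .$$
It satisfies $\|X\|_F\le\kappa\sqrt q$. Its residual for the nearby reducible set is zero, so $\operatorname{res}(X)\le2\delta\kappa\sqrt q$. Hence $Q(X)\ge\kappa^2q>0$, and the answer is *yes*.

Conversely, suppose that $Q(X)>0$ for some $X$ of trace zero. Then $\operatorname{tr}X^2>0$, so we may assume that $X$ is normalized. It follows that $\|X\|\le K$ and $\operatorname{res}(X)\le K\delta\le e^k\delta$. Thus (2) holds, and $\operatorname{dist}(\mathcal D)\le4\eta$. ∎

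### 6.4 Proof of Theorem 2.4

Put $\gamma_*=(1+\alpha+\beta)/2$, which exceeds both $\alpha$ and $\beta$. In this proof, implied constants may depend on $\varepsilon,\alpha,\beta,\gamma$.

**(I)** Round $\kappa$ and $\delta$ up to rationals within a factor of two, and apply Theorem 2.3 with $\eta/4$ in place of $\eta$. Then $k=O(q^\alpha\log q)$ and $h=O(q^\beta\log q)$. So $\sqrt{qkh}+k+h=O(q^{\gamma_*}\log q)=o(q^\gamma)$, as required.

**(II)** We reduce from monotone one-in-three satisfiability, which is NP-complete [10], [6, problem LO4]. An instance consists of clauses, each containing three distinct Boolean variables. It is satisfiable if some assignment makes exactly one variable in each clause equal to $1$. Let $s$ be the number of variables plus the number of clauses. We may assume that $s$ is large.

**The network.** Fix $n,t,b,\lambda$ and an even integer $N\ge2$, all to be chosen below. Take one-dimensional vertices $u_0,u_0',u_1,u_1'$, and two more, $y_i$ and $y_i'$, for each variable. Link $u_0'$ to $u_0$ and $u_1'$ to $u_1$ by the identity.

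Next add the following four-dimensional vertices $w$, each with a link $(w,S,I_4)$:

- a *hub*, with $S=(u_1,u_1',u_0,u_0')$;
- a *constraint vertex* for each variable, with $S=(y_i,y_i',u_1,u_0)$;
- a *constraint vertex* for each clause $\{i,j,l\}$, with $S=(y_i,y_j,y_l,u_1)$.

Connect the hub to each constraint vertex by $N$ thick wires in series. The hub is the first terminal of the first wire, the last terminal of each wire is the first terminal of the next, and the constraint vertex is the last terminal of the last wire. Let $\mathcal D$ be the matrix set of this network. Its order is $q=\Theta(sNnt)$.

**A nearby reducible set gives a solution.** Suppose that a reducible set with partition $(q_1,q_2)$ lies within $c_0\nu^{-5}$ of $\mathcal D$. Take the weighting from Lemma 5.4(II), and write $r_v=2\xi(v)$ with $\xi(v)\in\{0,1\}$ at the one-dimensional vertices. By Lemma 5.5(II), every constraint vertex has the same weight as the hub. Hence, for all variables and clauses,
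$$\xi(y_i)+\xi(y_i')=\xi(u_1)+\xi(u_0),\qquad \xi(y_i)+\xi(y_j)+\xi(y_l)=\xi(u_1)+2\xi(u_0).\tag{6}$$

If $\xi(u_0)=\xi(u_1)$, then $\xi$ is constant. The ratios $r_v/d_v$ are then all $0$ or all $2$, which contradicts $0<q_1<q$. So $\xi(u_0)\ne\xi(u_1)$, and by (6) either $\xi$ or $1-\xi$ satisfies the instance.

In this case the one-dimensional vertices form pairs of total weight two, and all other vertices have $r_v=d_v$. Thus $q_1=q/2$.

**A solution gives a nearby reducible set.** Extend a satisfying assignment $\xi$ by $\xi(y_i')=1-\xi(y_i)$ and $\xi(u_j)=\xi(u_j')=j$. We build a labeling $P$ that consists of idempotents.

Put $P_v=\xi(v)$ at the one-dimensional vertices, and $P_w=\operatorname{diag}(\xi(v):v\in S)$ at the hub and the constraint vertices. Each such $P_w$ is a coordinate projector of rank two in $\mathbb R^4$. All links outside the wires are exact.

At most two quarter turns in coordinate planes carry the hub's projector to that of a given constraint vertex. Divide each quarter turn into $N/2$ equal rotations, and assign one rotation to each wire in order, using the identity for any remaining wires. The terminals then carry orthogonal projectors. A given wire has $\Pi_0$ at its first terminal and $U\Pi_0U^\top$ at its last, where $U$ is a plane rotation by an angle $\phi$ with $|\phi|\le\pi/N$.

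In its plane, $U$ has the familiar factorization into three shears,
$$\begin{bmatrix}1&-\tan\frac\phi2\\0&1\end{bmatrix}\begin{bmatrix}1&0\\\sin\phi&1\end{bmatrix}\begin{bmatrix}1&-\tan\frac\phi2\\0&1\end{bmatrix}.$$
So $U=(I+F_1)(I+F_2)(I+F_3)$ with $F_j^2=0$ and $\|F_j\|\le\pi/N$. Define
$$Y(z)=(I+zF_1)(I+zF_2)(I+zF_3),\qquad \Pi(z)=Y(z)\Pi_0Y(z)^{-1}=\sum_{j=0}^6z^j\Pi_j .$$
Here $Y(z)^{-1}=(I-zF_3)(I-zF_2)(I-zF_1)$, and $\|\Pi_j\|=O(1)$.

Let $T$ be the labeling from Lemma 5.5(I). The substitution $z^jF\mapsto(bT_v)^j\otimes F$ is a ring homomorphism. Let $Y_v$ and $P_v$ be the images of $Y(z)$ and $\Pi(z)$. Then
$$P_v=Y_v(I\otimes\Pi_0)Y_v^{-1},\qquad \|Y_v^{\pm1}\|\le(1+5b/N)^3 .$$
Since $bT_x=0$ and $bT_{x-a}=1$, these $P_v$ agree with the projectors already assigned to the terminals. For each link inside the wire,
$$P_w(G\otimes I_4)-(G\otimes I_4)P_S=\sum_{j=1}^6b^j\,(T_w^jG-GT_S^j)\otimes\Pi_j .$$
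Telescoping gives $\|T_w^jG-GT_S^j\|\le j(4/3)^{j-1}\psi$. So $P$ has defect $O(b^6\psi)$ and norm $O(b^6)$.

Let $Y$ be block diagonal, with the blocks $Y_v$ at the nonterminal vertices of the wires and identity blocks elsewhere. Then $\widehat P$ is similar to an orthogonal projector through $\operatorname{diag}(Y,Y^{-\top})$, and $\widehat P\ne0,I$. By Lemmas 5.4(I) and 5.1, there is a reducible set with
$$\text{distance }O(b^{12}\psi)\text{ from }\mathcal D,\qquad \|Z\|\|Z^{-1}\|\le(1+5b/N)^6 .\tag{7}$$

**Choice of parameters.** Fix a positive integer $c$ with $\gamma(1+1/c)<\gamma_*$, and put $L=s^c$ and $\omega=(1+\varepsilon)^{1/6}$. Choose

- a power of two $n\in[2L^{\gamma_*-\alpha},\,8L^{\gamma_*-\alpha}]$, and $t=\lceil L^{\gamma_*-\beta}\rceil$;
- an integer $b\in[4\omega^{L^\alpha},\,8\omega^{L^\alpha}]$, and $\lambda=2^{\lceil L^\beta\rceil}$;
- an even constant $N\ge40\omega/(\omega-1)$.

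Then $nt=\Theta(L)$, so $L\le q=O(L^{1+1/c})$. The set $\mathcal D$ can be computed exactly in time polynomial in $s$.

First, $5b/N\le(1-1/\omega)\omega^{L^\alpha}\le\omega^{L^\alpha}-1$. The condition number in (7) is therefore at most $(1+\varepsilon)^{L^\alpha}\le\kappa$.

Second, $n\log(b/2)$ and $t\log\lambda$ are both $\Omega(L^{\gamma_*})$, whereas $\log b$ and $q^\gamma$ are both $o(L^{\gamma_*})$. The distance in (7) is therefore less than $\delta$ for large $s$.

Third, for large $q$,
$$c_0\nu^{-5}\ge c_0q^{-5}2^{-10q^\beta}>q^{-5-q^\beta}\ge\eta .$$

Hence satisfiable instances are mapped to yes-instances, and unsatisfiable instances to no-instances. In both cases, every reducible set within $\eta$ of $\mathcal D$ has partition $(q/2,q/2)$. ∎
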